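# LSQR AND LSMR: BACKWARD STABILITY AT TERMINATION WITHOUT REORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rounding error analysis is given for LSQR and LSMR, and for LSMB with its last update rearranged, as solvers for $\min_x\|Ax-b\|_2$ without reorthogonalization, damping, or preconditioning. Let $A$ be $m\times n$, let $\epsilon_M$ be the unit roundoff, and let $\delta$ be a fixed multiple of $(m+n)\epsilon_M\|A\|_F$. In the standard floating-point model, and for $k^2\delta$ small relative to $\|A\|_F$, we prove that the least-squares backward error of the $k$th computed iterate is at most three times the solver's own estimate plus $90k^{3/2}\delta$, provided that no earlier estimate was below $150k^{3/2}\delta$. Nothing is assumed about the rank or condition number of $A$, the size of the residual, or the orthogonality of the Golub–Kahan vectors. We also bound the number of iterations needed to trigger the stopping rules. It follows that, for $\epsilon_M$ small enough in terms of $m$ and $n$ and with a suitable tolerance, the solvers are backward stable for every $A$ and $b$. The stability constant is polynomial in $m$, $n$, and the iteration limit. The limit that we obtain uniformly in $A$ is exponential in $\min(m,n)$.

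**Key words.** least-squares problem, LSQR, LSMR, LSMB, Golub–Kahan process, backward stability, loss of orthogonality, stopping criteria

**AMS subject classifications.** 65F10, 65F20, 65F50, 65G50

## 1. Introduction.

We study the effect of rounding errors on three iterative methods that, given a nonzero matrix $A\in\mathbb R^{m\times n}$ and a nonzero vector $b\in\mathbb R^m$, solve

$$\min_x\|Ax-b\|.$$

The methods are LSQR [17], LSMR [7], and the algorithm LSMB of Hallman and Gu [13], whose iterates lie on the segment joining those of the other two. Each runs the Golub–Kahan process [9] and halts once a cheap estimate $\psi_k$ of the backward error $\mu$ drops below a tolerance.

These estimates are derived on the premise that the Golub–Kahan vectors are orthonormal. The computed vectors are often not even linearly independent. Hallman and Gu report that the estimates seem to stay accurate regardless [13, sect. 2.1]. Whether they do determines whether a solver that reports success has in fact solved a nearby problem.

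We prove that the estimates can be trusted until they reach roundoff level. Let $\delta=C_0(m+n)\epsilon_M\|A\|_F$, where $C_0$ is an absolute constant, and suppose that $100(k+1)^2\delta\le\|A\|_F$. If no estimate before step $k\ge1$ was smaller than $150k^{3/2}\delta$, then the computed iterate $\hat x_k$ satisfies

$$\mu(\hat x_k)\le 3\psi_k+90k^{3/2}\delta. \tag{1.1}$$

The matrix may have any shape, rank, and condition number, and the system may be consistent or inconsistent.

The difficulty lies in the denominators of the usual bounds $\|r\|/\|x\|$ and $\|A^Tr\|/\|r\|$. Both $x$ and $r$ are combinations of vectors that may be dependent, and we have to show that these combinations do not cancel. We find that the estimates of $\|r\|$ and $\|A^Tr\|$ lose only roundoff terms. The norm of $x$ requires a different argument. We exhibit a quadratic form, built from the iterate and a regularized companion of it, that is almost unaffected by the loss of orthogonality. Under the hypotheses of (1.1), it forces $\|\hat x_k\|$ to be at least half of its estimate.

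We then show that the stopping rules are triggered. Let $K$ be an iteration limit with $100(K+1)^2\delta\le\|A\|_F$, and take the tolerance $500(K+1)^{5/2}\delta$. Each solver halts within the limit if $K\ge3\,\mathrm{cond}(A)\log(1/\epsilon_M)$, and also if $K\ge3^{\min(m,n)}-1$. The second case gives backward stability in the classical sense: $\mu\le c(m,n)\epsilon_M\|A\|_F$ for all $A$ and $b$. That constant is exponential, so (1.1) is the more informative statement for large problems.

Our results concern real data, the starting vector $x_0=0$, and arithmetic without underflow or overflow. We do not treat preconditioning, the damped recurrences, or estimates that use a lower bound on $\sigma_{\min}(A)$. The LSQR and LSMR iterates are computed by their published recurrences. For LSMB we take the final step along the segment from the LSMR end, whereas [13] takes it from the LSQR end. The cost is the same, and our proof uses the fact that this direction avoids a subtraction.

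**1.1. Overview.** Section 2 describes the solvers and their local rounding errors. Section 3 defines the backward error and its estimates and discusses earlier work. Section 4 analyzes the estimates without orthogonality and proves (1.1). Section 5 proves termination and backward stability, and section 6 concludes.

**1.2. Notation.** An unmarked norm is the 2-norm, and $\mathrm{cond}(A)$ is the ratio of the largest singular value to the smallest nonzero one. For a fixed weight $\tau\in(0,\infty]$ we write $\|x\|_\tau=(\tau^{-2}+\|x\|^2)^{1/2}$. Inequalities between vectors and absolute values of vectors are entrywise. The vector $e_j$ is a standard basis vector, and short vectors are padded with zeros where needed. Each arithmetic operation and square root is assumed to have relative error at most $\epsilon_M$. Constants implied by $O(\cdot)$ are absolute.

## 2. The three solvers in floating-point arithmetic.

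We multiply the $j$th Golub–Kahan vectors by $(-1)^{j-1}$. This changes only signs in the published algorithms, and it makes every scalar below nonnegative.

**2.1. Pseudocode.**

1. (Initialize) Set $\beta_1u_1=b$, $\alpha_1v_1=A^Tu_1$, $\underline\rho_1=\alpha_1$, $\bar\phi_1=\beta_1$, $\bar\zeta_1=\alpha_1\beta_1$, $\rho_0=\bar\rho_0=\bar c_0=1$, $\bar s_0=0$, $h_1=v_1$, and $\bar h_0=x_0^C=x_0^M=0$. Repeat steps 2–4 for $j=1,\dots,k$.

2. (Bidiagonalize)
$$\beta_{j+1}u_{j+1}=\alpha_ju_j-Av_j,\qquad \alpha_{j+1}v_{j+1}=A^Tu_{j+1}+\beta_{j+1}v_j.$$

3. (Rotate twice)
$$\begin{gathered}\rho_j=(\underline\rho_j^2+\beta_{j+1}^2)^{1/2},\quad c_j=\underline\rho_j/\rho_j,\quad s_j=\beta_{j+1}/\rho_j,\\ \theta_{j+1}=s_j\alpha_{j+1},\quad \underline\rho_{j+1}=c_j\alpha_{j+1},\quad \phi_j=c_j\bar\phi_j,\quad \bar\phi_{j+1}=s_j\bar\phi_j,\\ \bar\rho_j=((\bar c_{j-1}\rho_j)^2+\theta_{j+1}^2)^{1/2},\quad \bar c_j=\bar c_{j-1}\rho_j/\bar\rho_j,\quad \bar s_j=\theta_{j+1}/\bar\rho_j,\\ \bar\theta_j=\bar s_{j-1}\rho_j,\quad \zeta_j=\bar c_j\bar\zeta_j,\quad \bar\zeta_{j+1}=\bar s_j\bar\zeta_j.\end{gathered}$$

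4. (Update)
$$\begin{aligned}\bar h_j&=h_j+\frac{\bar\theta_j\rho_j}{\rho_{j-1}\bar\rho_{j-1}}\bar h_{j-1},& h_{j+1}&=v_{j+1}+\frac{\theta_{j+1}}{\rho_j}h_j,\\ x_j^C&=x_{j-1}^C+\frac{\phi_j}{\rho_j}h_j,& x_j^M&=x_{j-1}^M+\frac{\zeta_j}{\rho_j\bar\rho_j}\bar h_j.\end{aligned}$$

5. (Return) LSQR returns $x_k^C$ and LSMR returns $x_k^M$. LSMB chooses $\gamma\in[0,1]$ as in section 3 and returns
$$x_k^M+(1-\gamma)\frac{\bar\phi_{k+1}\bar s_k\underline\rho_{k+1}}{\rho_k\bar\rho_k}\bar h_k.$$

In exact arithmetic the last vector equals $(1-\gamma)x_k^C+\gamma x_k^M$ [13, sects. 2.5 and 4.4]. We assign $\gamma=0$ to LSQR and $\gamma=1$ to LSMR, and we denote the computed output by $\hat x_k$.

**2.2. Golub–Kahan relations.** Fix $k\ge1$ and suppose that $k$ iterations have been completed, so that $\alpha_j,\beta_j>0$ for $j\le k$. With $C_0\ge1$ a sufficiently large absolute constant, we assume throughout that

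$$\delta=C_0(m+n)\epsilon_M\|A\|_F\quad\text{satisfies}\quad 100(k+1)^2\delta\le\|A\|_F. \tag{2.1}$$

For the analysis we make three small adjustments to the computed quantities.

- We set $\beta_1=\|b\|$ and $u_1=b/\beta_1$.
- We rescale the other $u_j$ and all $v_j$ to unit length.
- We change each $\alpha_{j+1}$ by a relative amount $O(\epsilon_M)$ so that the computed values of $\underline\rho_j$ satisfy $\underline\rho_{j+1}=\alpha_{j+1}\underline\rho_j/(\underline\rho_j^2+\beta_{j+1}^2)^{1/2}$ exactly. This device is familiar from the analysis of qd algorithms [6].

A breakdown in the last step is allowed. If $\beta_{k+1}=0$, take any unit vector $u_{k+1}$ and define $\alpha_{k+1}v_{k+1}=A^Tu_{k+1}$. If $\alpha_{k+1}=0$, take any unit vector $v_{k+1}$.

Let $L_j$ be the lower bidiagonal matrix with diagonal $\alpha_1,\dots,\alpha_j$ and subdiagonal $-\beta_2,\dots,-\beta_j$. Put $L=L_{k+1}$, $U=(u_1,\dots,u_{k+1})$, and $V=(v_1,\dots,v_{k+1})$. Let $B$ and $V_k$ consist of the first $k$ columns of $L$ and $V$. Then

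$$AV_k=UB+F,\qquad A^TU=VL^T+F', \tag{2.2}$$

where every column of $F$ and $F'$ has norm at most $\delta$.

Indeed, the standard bounds for products, vector updates, and norms give (2.2) with columns of norm at most $\delta_0=c(m+n)\epsilon_M(\|A\|_F+\|L\|)$, for an absolute constant $c$. Lemma 5.1, which uses only the relations (2.2), gives $\|L\|\le\|A\|+20(k+1)^2\delta_0$. If $C_0\ge3c$, then (2.1) implies $\|L\|\le2\|A\|_F$ and hence $\delta_0\le\delta$.

**2.3. Subproblems.** From here on, $\rho_j$ and $\theta_j$ denote the exact values determined by $L$. Let $R$ be the $k\times k$ upper bidiagonal matrix with diagonal entries $\rho_j$ and superdiagonal entries $-\theta_{j+1}$, and let $\widehat R=(R,\,-\theta_{k+1}e_k)$. Then

$$B^TB=R^TR,\qquad L^TB=\widehat R^TR,\qquad R^{-1}\ge0\ \text{entrywise}. \tag{2.3}$$

The vectors $p_j=\rho_jR^{-1}e_j$ satisfy $p_1=e_1$ and $p_{j+1}=e_{j+1}+(\theta_{j+1}/\rho_j)p_j$.

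Let $y^C$ minimize $\|\beta_1e_1-By\|$, and let $y^M$ minimize $\|L^T(\beta_1e_1-By)\|$. Define

$$y=(1-\gamma)y^C+\gamma y^M,\qquad t=\beta_1e_1-By,\qquad g=L^Tt.$$

We write $t^C,g^C$ and $t^M,g^M$ for the cases $\gamma=0$ and $\gamma=1$. Subscripts on these vectors denote entries. The numbers $\|y\|$, $\|t\|$, and $\|g\|$ are the solver's estimates of $\|x\|$, $\|r\|$, and $\|A^Tr\|$.

The following lemma describes the whole segment by one formula and provides each point with a regularized companion $w$. The companion is chosen to have a collinear residual, an idea used for shifted systems in [8].

**LEMMA 2.1.** *For every $\gamma\in[0,1]$ we have $y>0$, and there is a $\xi\in[0,\theta_{k+1}^2]$ such that*

$$g=y_k(\xi p_k+\rho_k\theta_{k+1}e_{k+1})\ge0. \tag{2.4}$$

*Moreover, there are $\lambda>0$ and $w\in\mathbb R^k$ such that*

$$\tfrac12Ry\le Rw\le Ry,\quad \tfrac12y\le w\le y,\quad w_k=\tfrac12y_k,\quad L^T(\beta_1e_1-Bw)=\lambda w+\tfrac12g. \tag{2.5}$$

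*Proof.* For $\xi,\lambda\ge0$ put $S=RR^T+\xi e_ke_k^T$ and

$$w(\lambda)=\alpha_1\beta_1\rho_1R^{-1}(S+\lambda I)^{-1}e_1. \tag{2.6}$$

By (2.3), the normal equations of the two subproblems say that $w(0)=y^C$ when $\xi=0$ and $w(0)=y^M$ when $\xi=\theta_{k+1}^2$. By the Sherman–Morrison formula, $w(0)$ moves continuously along a line as $\xi$ varies. We may therefore fix $\xi\in[0,\theta_{k+1}^2]$ with $w(0)=y$.

For $w=w(\lambda)$, definition (2.6) gives $(R^TR+\lambda I)w+\xi w_kp_k=\alpha_1\beta_1e_1$, and so

$$L^T(\beta_1e_1-Bw)=\lambda w+w_k(\xi p_k+\rho_k\theta_{k+1}e_{k+1}). \tag{2.7}$$

The matrix $S$ is positive definite and tridiagonal with negative off-diagonal entries. By Cramer's rule,

$$e_j^T(S+\lambda I)^{-1}e_1=\frac{\det(S_{j+1:k,\,j+1:k}+\lambda I)}{\det(S+\lambda I)}\prod_{i<j}|S_{i,i+1}|>0, \tag{2.8}$$

where an empty determinant equals 1. Taking $\lambda=0$ proves that $y>0$ and gives (2.4).

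Now choose $\lambda>0$ with $\det(S+\lambda I)=2\det S$. Then (2.8) gives $Rw\ge\frac12Ry$, with equality in the last entry. Since $S^{-1}$ is entrywise nonnegative, $Ry-Rw=\lambda S^{-1}Rw\ge0$. The remaining claims follow from $R^{-1}\ge0$ and (2.7). ∎

**2.4. Recurrences for the iterates.** Steps 4 and 5 implicitly invert triangular factors that may be very ill-conditioned. The absence of subtraction makes this harmless.

**LEMMA 2.2.** *The computed output satisfies $\|\hat x_k-Vy\|\le k^{3/2}\delta\|y\|/\|A\|_F$.*

*Proof.* After the adjustment of the $\alpha_j$, the computed $\rho_j,c_j,s_j,\theta_{j+1}$ have relative errors $O(\epsilon_M)$, with no accumulation in $j$. The second rotation has the same form as the first, with $(\rho,\theta)$ in place of $(\alpha,\beta)$. The same adjustment therefore produces a matrix $\widehat R'$, entrywise within a relative $O(\epsilon_M)$ of $\widehat R$, for which the computed $\bar\rho_j,\bar c_j,\bar s_j,\bar\theta_j$ also have relative errors $O(\epsilon_M)$.

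All multipliers in steps 4 and 5 are functions of $\widehat R$, $\alpha_1\beta_1$, and $\gamma$, because

$$\phi_j=\frac{\alpha_1\beta_1\theta_2\cdots\theta_j}{\rho_1\cdots\rho_j},\qquad \bar\phi_{k+1}\underline\rho_{k+1}=\theta_{k+1}\phi_k.$$

Compared with their exact values for $\widehat R'$, the computed multipliers have relative errors $O(\epsilon_M)$ in the updates of $h$ and $\bar h$, and $O((k+m)\epsilon_M)$ in the updates of $x$.

Expand $\hat x_k$ as a sum over all chains of updates leading from some $v_j$ to the output. Each chain has a nonnegative weight, contains $O(k)$ operations, and contains exactly one multiplier from an update of $x$. Hence

$$\hat x_k=\sum_{j=1}^k y_j'(I+D_j)v_j,\qquad \|D_j\|=O((k+m+n)\epsilon_M),$$

where the $D_j$ are diagonal and $y'$ is the vector $y$ belonging to $\widehat R'$.

Every minor of a bidiagonal matrix is zero or a signed product of entries. By (2.6), (2.8), and the Cauchy–Binet formula, each entry of $y^C$ and $y^M$ is therefore $\alpha_1\beta_1$ times a quotient of two polynomials in the $\rho_j$ and $\theta_j$. These polynomials have degree $O(k)$ and nonnegative coefficients. Thus $|y'-y|\le O(k\epsilon_M)y$. The claim follows from $\sum_jy_j\le\sqrt k\,\|y\|$ once $C_0$ is large enough. ∎

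## 3. The backward error and the stopping rules.

**DEFINITION 3.1.** *The least-squares backward error of $x$ is*

$$\mu(x)=\min\left\{\|(G,\ \tau f)\|_F:\ x\text{ minimizes }\|(A+G)x-(b+f)\|\right\}.$$

*When $\tau=\infty$ we require $f=0$, so that only $A$ is perturbed.*

LSQR and LSMR estimate this quantity by

$$\psi_k=\min\left\{\frac{\|t\|}{\|y\|_\tau},\ \frac{\|g\|}{\|t\|}\right\}. \tag{3.1}$$

With a suitable $\tau$, the test $\psi_k\le\epsilon$ combines their first two stopping rules, apart from a factor of at most $\sqrt2$ in the first. LSMB uses

$$\psi_k^2=(1-\gamma)^2\omega^2+\gamma^2\eta^2,\qquad \omega=\frac{\|t^C\|}{\|y\|_\tau},\quad \eta=\frac{\|g^M\|}{\|t\|}, \tag{3.2}$$

where $\gamma$ solves $(1-\gamma)\omega^2=\gamma\eta^2$. These are the estimate (5.7) and the cubic equation (5.9) of [13] with $\tilde c=1$.

We only require the two sides of the cubic equation to agree within a factor of 2. This already gives $\psi_k^2\le(1-\gamma^2)\omega^2$, and symmetrically $\psi_k\le\eta$. We store $\gamma$ through the ratio $\gamma/(1-\gamma)$, so that both $\gamma$ and $1-\gamma$ have relative error $O(\epsilon_M)$.

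For all three solvers we set $\psi_k=0$ if $t=0$, and we set $\hat x_0=0$ and $\psi_0=\alpha_1$. A breakdown always gives $\psi_k=0$. The minimizing properties of $y^C$ and $y^M$ imply that

$$\psi_k\le\frac{\|t\|}{\|y\|},\qquad \psi_k\le\frac{\|g^C\|}{\|t^C\|},\qquad\text{and, for LSMR and LSMB,}\quad \psi_k\le\frac{\|g^M\|}{\|t\|}. \tag{3.3}$$

The number $\psi_k$ can be evaluated accurately in $O(1)$ operations per step for any given $\gamma$. We have

$$\|t^C\|=\bar\phi_{k+1},\quad \|g^C\|=\theta_{k+1}\phi_k,\quad \|g^M\|=\bar\zeta_{k+1},\quad \|t\|^2=\|t^C\|^2+\gamma^2\|R(y^C-y^M)\|^2.$$

The vector $y$ is generated by steps 4 and 5 with $e_j$ in place of $v_j$. The vector $R(y^C-y^M)$ is a known multiple of the one generated by the $\bar h$ recurrence with $\rho_je_j$ in place of $h_j$. Updating the inner products among these coefficient vectors involves no subtraction, so the proof of Lemma 2.2 gives a relative error of $O((k+m)\epsilon_M)$. To cover other implementations, we assume only that the computed estimate is within a factor of 2 of $\psi_k$.

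**3.1. Earlier finite precision results.**

- In 1976, Paige [14] showed that the loss of orthogonality in the Lanczos process obeys a commutator relation. Our identities (4.1) are its bidiagonal form. In 2019 he proved that the finite precision process makes backward stable solutions of symmetric systems available [16]. That work does not bound the least-squares backward error of the vector that LSQR returns.

- In 1989, Greenbaum [11] identified the computed Lanczos coefficients with exact coefficients for a larger matrix having a nearby spectrum. In 2026, Chen [2] obtained such a model with a perturbation linear in $\epsilon_M$. These models govern the size of $\psi_k$, and we use one in section 5. Their iterates lie in a larger space, so they do not by themselves bound $\mu(\hat x_k)$.

- In 1997 and 1998, Greenbaum [12] and Björck, Elfving, and Strakoš [1] analyzed the attainable accuracy of methods of this type through the gap between true and updated residuals.

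- In 2002, Strakoš and Tichý [19] justified energy norm estimates for conjugate gradients using only local orthogonality. In 2023, Papež and Tichý [18, sect. 2.3] reduced the corresponding question for LSQR to bounding certain local orthogonality terms. They anticipated a bound involving $\mathrm{cond}(A^TA)$ and left the analysis open. Lemma 4.1 bounds these terms by the solver's earlier estimates.

- In 2024, Epperly, Meier, and Nakatsukasa [5] proved backward stability for solvers that combine randomized preconditioning with refinement. They noted that they knew of no earlier such proof for an iterative least-squares method.

- In 2026, Daužickaitė et al. [3] gave error bounds for reorthogonalized LSQR. These require the loss of orthogonality to stay below $1/2$ and grow in proportion to it. Also in 2026, Dereziński, Nakatsukasa, and Rebrova [4] proved backward error rates for linear systems that do not depend on the condition number. Their analysis is in exact arithmetic, and they name finite precision as a direction for future work.

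**3.2. An upper bound on $\mu$.** The following lemma combines the perturbations of Waldén, Karlson, and Sun [20] with a variational form of the bound of Gratton, Jiránek, and Titley-Peloquin [10]. We include the proof to make clear that no rank assumption is involved.

**LEMMA 3.2.** *Let $x\ne0$ and $r=b-Ax$. Then $\mu(x)\le\|r\|/\|x\|_\tau$. If $r\neq0$, then for every $z\in\mathbb R^m$,*

$$\mu(x)^2\le2\left(\frac{\|r-z\|^2}{\|x\|_\tau^2}+\frac{\|A^Tz\|^2}{\|r\|^2}\right).$$

*Proof.* Let $q$ be zero or a unit vector, let $P=I-qq^T$, and take

$$G=-qq^TA+\frac{Prx^T}{\|x\|_\tau^2},\qquad f=-\frac{\tau^{-2}Pr}{\|x\|_\tau^2}.$$

The perturbed residual is $qq^Tb$, and $q^T(A+G)=0$. Hence $\mu^2\le\|A^Tq\|^2+\|Pr\|^2/\|x\|_\tau^2$. The choice $q=0$ gives $\mu\le\omega_0$, where $\omega_0=\|r\|/\|x\|_\tau$.

Now write $z=a\|r\|q$ with $\|q\|=1$, and put $c=q^Tr/\|r\|$. Since $\|A^Tq\|^2\ge\mu^2-\omega_0^2(1-c^2)$, the expression in parentheses equals

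$$\omega_0^2(1-2ac+a^2)+a^2\|A^Tq\|^2\ge\omega_0^2(1-ac)^2+a^2\mu^2\ge\mu^2/2.\qquad∎$$

## 4. Error estimates without orthogonality.

We now compare $\|Vg\|$, $\|Ut\|$, and $\|Vy\|$ with $\|g\|$, $\|t\|$, and $\|y\|$. The results of sections 4.1–4.4 hold for every $\gamma\in[0,1]$.

**4.1. Two identities.** Write

$$U^TU=I+N+N^T,\qquad V^TV=I+M+M^T,$$

with $N$ and $M$ strictly upper triangular. Neither matrix is assumed to be small. Evaluating $U^TAV_k$ with each relation in (2.2) gives

$$U^TUB-LV^TV_k=E,\qquad E=F'^TV_k-U^TF.$$

Every entry of $E$ is at most $2\delta$ in modulus, so

$$\|E\|_F\le\Delta,\qquad \Delta=2\delta\sqrt{k(k+1)}\le3k\delta.$$

Split $E=E_++E_-$ into its upper triangular and strictly lower triangular parts, and let $\Pi$ consist of the first $k$ columns of $I_{k+1}$. The matrices $NB$ and $LM\Pi$ are upper triangular, while $N^TB$ and $LM^T\Pi$ are strictly lower triangular. Therefore

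$$NB-LM\Pi=E_+,\qquad N^TB-LM^T\Pi=E_-. \tag{4.1}$$

Equivalently, for all $z\in\mathbb R^{k+1}$ and $d\in\mathbb R^k$,

$$z^TNBd=(L^Tz)^TMd+z^TE_+d, \tag{4.2}$$

$$(Bd)^TNz=d^TM(L^Tz)+z^TE_-d. \tag{4.3}$$

We also use the fact that $Ne_1=0$.

The small parameter in the analysis is

$$\vartheta=\Delta\|L_k^{-1}\|_F.$$

For $j\le k$, the vector $L_j^{-T}e_j$ is a multiple of the vector $t^C$ at step $j-1$. Its norm is thus the value of $\|t^C\|/\|g^C\|$ at that step, and (3.3) gives

$$\vartheta\le\Delta\Big(\sum_{j=0}^{k-1}\psi_j^{-2}\Big)^{1/2}. \tag{4.4}$$

This is how the condition number of $A$ is avoided: a solver that has not yet stopped has a small $\vartheta$.

**4.2. Estimate of $\|A^Tr\|$.** Define $\ell_0=0$ and

$$\ell_j=(\theta_{j+1}/\rho_j)\,p_j^TMe_{j+1},\qquad 1\le j\le k.$$

The recurrence for $p_j$ shows that $p_j^TMe_j=\ell_{j-1}$. Up to the rounding errors in $h_j$, these are the local orthogonality terms of [18].

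**LEMMA 4.1.** *If $\chi_1\ge\dots\ge\chi_k\ge0$, then*

$$\Big|\sum_{j=1}^k\chi_j(\ell_j-\ell_{j-1})\Big|\le\Delta\Big(\sum_{j=1}^k\chi_j^2\|L_k^{-T}e_j\|^2\Big)^{1/2}.$$

*In particular, $|\ell_j|\le\vartheta$ for all $j\le k$.*

*Proof.* By (2.3), the vectors $q_j=BR^{-1}e_j$ are orthonormal and satisfy $L^Tq_j=\rho_je_j-\theta_{j+1}e_{j+1}$. Apply (4.2) and (4.3) with $z=q_j$ and $d=R^{-1}e_j=p_j/\rho_j$. Entries $j$ and $j+1$ of $Md$ vanish, so the two identities read

$$q_j^TNq_j=q_j^TE_+d,\qquad q_j^TNq_j=\ell_{j-1}-\ell_j+q_j^TE_-d.$$

Thus $\ell_j-\ell_{j-1}=q_j^T(E_--E_+)R^{-1}e_j$. Since $\sum_j\|(E_--E_+)^Tq_j\|^2\le\Delta^2$, the Cauchy–Schwarz inequality bounds the sum in the lemma by $\Delta(\sum_j\chi_j^2\|R^{-1}e_j\|^2)^{1/2}$.

The leading $i\times i$ block of $R^TR$ is $L_i^TL_i+\beta_{i+1}^2e_ie_i^T$. Taking traces of inverses gives

$$\sum_{j\le i}\|R^{-1}e_j\|^2\le\sum_{j\le i}\|L_k^{-T}e_j\|^2\qquad(1\le i\le k).$$

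Summation by parts proves the first claim. For the second, take weights equal to 1 up to index $j$ and 0 afterwards. ∎

**THEOREM 4.2.** *We have $(M^Tg)_j=\ell_{j-1}g_j$ for $j\le k$, and $|M^Tg|\le\vartheta g$. Consequently*

$$\big|\|Vg\|^2-\|g\|^2\big|\le2\vartheta\|g\|^2.$$

*Proof.* If $\theta_{k+1}=0$, then $g=0$. Otherwise, by (2.4), the first $j$ entries of $g$ form the vector $g_jp_j$ for each $j\le k$. Hence $(M^Tg)_j=g_jp_j^TMe_j=\ell_{j-1}g_j$. The last entry is

$$(M^Tg)_{k+1}=y_k\xi\,p_k^TMe_{k+1}=(\xi/\theta_{k+1}^2)\,\ell_k\,g_{k+1}.$$

Now use Lemma 4.1 and $\|Vg\|^2-\|g\|^2=2g^TMg$. ∎

**4.3. Estimate of $\|r\|$.** The bound for the residual does not involve $\vartheta$. It therefore remains informative if the iteration is continued past its stopping point.

**THEOREM 4.3.** *We have $\big|\|Ut\|-\|t\|\big|\le4\Delta\|y\|$.*

*Proof.* From $Ne_1=0$ and (4.2),

$$\tfrac12(\|Ut\|^2-\|t\|^2)=t^TNt=-t^TNBy=-g^TMy-t^TE_+y.$$

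It suffices to prove that $|g^TMy|\le\Delta\|t\|\|y\|$. We may assume $g\ne0$, so that $\alpha_{k+1}\beta_{k+1}>0$. The numbers $\chi_l=\sum_{l<j\le k}g_jy_j$ are nonnegative and nonincreasing, and Theorem 4.2 gives

$$g^TMy=\sum_{j=1}^k\ell_{j-1}g_jy_j=\sum_{l=1}^k\chi_l(\ell_l-\ell_{l-1}).$$

By Lemma 4.1, the proof will be complete once we show that

$$0\le\chi_lL^{-T}e_l\le y_l\,t\qquad(1\le l\le k). \tag{4.5}$$

Define $a_1=1$ and $a_{j+1}=\alpha_ja_j/\beta_{j+1}$. The $i$th entry of $L^{-T}e_j$ is $a_i/(\alpha_ja_j)$ for $i\le j$ and zero for $i>j$. In particular, $t=L^{-T}g\ge0$. The relation

$$a_{j+1}t_{j+1}=\alpha_ja_jy_j-\alpha_{j+1}a_{j+1}y_{j+1}$$

then shows that $\alpha_ja_jy_j$ is nonincreasing in $j$. For $i\le l$ it follows that

$$y_lt_i\ge a_i\sum_{l<j\le k}\frac{g_jy_l}{\alpha_ja_j}\ge\frac{a_i}{\alpha_la_l}\sum_{l<j\le k}g_jy_j,$$

which is (4.5). ∎

**4.4. Estimate of $\|x\|$.** The matrix $V_k$ can have a large null space. The next theorem shows that $y$ stays away from it.

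**THEOREM 4.4.** *We have $\|Vy\|^2\ge\frac38(1-12\vartheta)\|y\|^2$.*

*Proof.* We may assume $\vartheta<1/12$. Take $\lambda$ and $w$ from Lemma 2.1, and put

$$d=y-w,\qquad z=t+2Bd=\beta_1e_1-B(w-d).$$

By (2.5),

$$0\le d\le\tfrac12y,\qquad L^TBd=\lambda w-\tfrac12g,\qquad L^Tz=2\lambda w,\qquad z_{k+1}=0. \tag{4.6}$$

Consider the following quantity $\Phi$, together with the value $\Phi_0$ that it would have for orthonormal $U$ and $V$:

$$\Phi=\lambda(Vw)^TV(w+4d)-3\|UBd\|^2,\qquad \Phi_0=\lambda w^T(w+4d)-3\|Bd\|^2.$$

Since $w=y-d$ and $w+4d=y+3d$,

$$\Phi\le\lambda\left(\|Vy\|^2+2(Vy)^TVd-3\|Vd\|^2\right)\le\tfrac43\lambda\|Vy\|^2. \tag{4.7}$$

By (4.6) we have $\|Bd\|^2=\lambda w^Td-\frac12g^Td$, and so

$$\Phi_0=\lambda w^Ty+\tfrac32g^Td\ge\tfrac12\lambda\|y\|^2. \tag{4.8}$$

It remains to compare $\Phi$ with $\Phi_0$. Expanding the Gram matrices gives

$$\tfrac12(\Phi-\Phi_0)=\lambda w^TM(w+2d)+2\lambda d^TMw-3(Bd)^TNBd.$$

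Identity (4.3), together with $L^Tz=2\lambda w$ and $Ne_1=0$, shows that

$$2\lambda d^TMw=-(Bd)^TNB(w-d)-z^TE_-d.$$

After this substitution, the terms containing $N$ add up to $-(Bd)^TNB(w+2d)$. By (4.2) and (4.6),

$$(Bd)^TNB(w+2d)=(\lambda w-\tfrac12g)^TM(w+2d)+(Bd)^TE_+(w+2d).$$

The terms containing $w^TM$ now cancel, and we are left with

$$\tfrac12(\Phi-\Phi_0)=\tfrac12g^TM(w+2d)-(Bd)^TE_+(w+2d)-z^TE_-d. \tag{4.9}$$

For the first term on the right, $Rw\ge0$ and $Rd\ge0$ imply that

$$\tfrac12g^Tw=\lambda\|w\|^2-(Rw)^TRd\le\lambda w^Ty.$$

Theorem 4.2 therefore bounds the modulus of that term by $\vartheta(\lambda w^Ty+g^Td)\le\vartheta\Phi_0$.

For the other two terms, $\|Bd\|^2\le\lambda\|w\|\|d\|$ and $\|d\|\le\|L_k^{-1}\|\|Bd\|$ give $\|Bd\|\le\lambda\|L_k^{-1}\|\|y\|$. Since $z_{k+1}=0$, we have $z=2\lambda L_k^{-T}w$, and so $\|z\|\le2\lambda\|L_k^{-1}\|\|y\|$. Also $\|w+2d\|\le\frac32\|y\|$ and $\|d\|\le\frac12\|y\|$. These two terms therefore have total modulus at most $\frac52\vartheta\lambda\|y\|^2$.

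From (4.8) and (4.9) we conclude that

$$\Phi\ge(1-2\vartheta)\Phi_0-5\vartheta\lambda\|y\|^2\ge(\tfrac12-6\vartheta)\lambda\|y\|^2.$$

Comparison with (4.7) finishes the proof. ∎

**4.5. Estimate of $\mu$.** We can now prove (1.1).

**THEOREM 4.5.** *Let $\hat x_k$, $k\ge1$, be computed by any of the three solvers of section 2.1. Suppose that (2.1) holds and that $\psi_j\ge150k^{3/2}\delta$ for $0\le j<k$. Then $\|\hat x_k\|\ge\frac12\|y\|$ and*

$$\mu(\hat x_k)\le3\psi_k+90k^{3/2}\delta.$$

*Proof.* Put $D=k^{3/2}\delta$. Then $\Delta\le3D$, $\|F\|\le D$, $\|F'\|\le1.5D$, and $D\le\|A\|_F/100$. By (4.4), $\vartheta\le1/50$. Theorem 4.4 gives $\|Vy\|\ge0.53\|y\|$, and so $\|\hat x_k\|\ge\frac12\|y\|$ by Lemma 2.2. It follows that $\|\hat x_k\|_\tau\ge\frac12\|y\|_\tau$.

The true residual is $r=b-A\hat x_k=Ut-Fy-A(\hat x_k-Vy)$. Lemma 2.2 and Theorem 4.3 give

$$\|r-Ut\|\le2D\|y\|,\qquad \big|\|r\|-\|t\|\big|\le14D\|y\|. \tag{4.10}$$

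If $\|t\|\le30D\|y\|$, then $\mu(\hat x_k)\le\|r\|/\|\hat x_k\|\le88D$ and we are done. Otherwise $\|r\|\ge\frac8{15}\|t\|$.

In that case we write $t=t'+t''$ in such a way that

$$\psi_k^2=\frac{\|t'\|^2}{\|y\|_\tau^2}+\frac{\|L^Tt''\|^2}{\|t\|^2}.$$

For (3.1) the pair $(t',t'')$ is $(t,0)$ or $(0,t)$. For (3.2) it is $((1-\gamma)t^C,\gamma t^M)$. We always have $\|t''\|\le\|t\|$, because $(t^C)^Tt^M=\|t^C\|^2\ge0$. Since $0\le(1-\gamma)y^C\le y$, Theorem 4.3 gives $\|Ut'\|\le\|t'\|+12D\|y\|$ in every case. Theorem 4.2 gives $\|VL^Tt''\|\le1.02\|L^Tt''\|$.

Take $z=Ut''$, so that $A^Tz=VL^Tt''+F't''$. Then

$$\frac{\|r-z\|}{\|\hat x_k\|_\tau}\le2\frac{\|t'\|}{\|y\|_\tau}+28D,\qquad \frac{\|A^Tz\|}{\|r\|}\le2\frac{\|L^Tt''\|}{\|t\|}+3D.$$

Lemma 3.2 yields $\mu(\hat x_k)\le\sqrt2\,(2\psi_k+29D)$, which is within the stated bound. ∎

No lower bound on the final estimate $\psi_k$ is needed, so the theorem covers sudden convergence and breakdown. Some codes use $\|\hat x_k\|$ in place of $\|y\|$ in (3.1). By (4.10), the conclusion holds for that estimate as well.

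## 5. Stopping criteria and convergence.

Theorem 4.5 shows that a small estimate can be believed. We still have to show that the estimates become small.

**5.1. An exact process for a larger matrix.** The following lemma is a bidiagonal version of the backward models of Greenbaum [11] and Chen [2], and it rests on an identity of Paige [15]. We give a proof because we need the rectangular form and an explicit constant.

**LEMMA 5.1.** *Let $U$ and $V$ have unit columns and satisfy (2.2) with column errors at most $\delta$, for any $\delta\ge0$. Then there are a matrix $\widetilde A$ and matrices $\widetilde U,\widetilde V$ with orthonormal columns such that*

$$\widetilde A\widetilde V_k=\widetilde UB,\qquad \widetilde A^T\widetilde U=\widetilde VL^T,\qquad \|\widetilde A-I_{k+1}\otimes A\|\le20(k+1)^2\delta.$$

*Proof.* For a matrix $X$ with at most $k+1$ columns, all of unit length, let $M_X$ be the strictly upper triangular part of $X^TX$. Put $P_X=(I+M_X)^{-1}$ and $J_X=I-P_X=M_XP_X$. Direct multiplication gives

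$$(XP_X)^T(XP_X)+J_X^TJ_X=I.$$

Hence $\|J_X\|\le1$ and $\|P_X\|\le2$. Let $X^{(i)}$ be the vertical stack of the blocks $XP_XJ_X^l$ for $0\le l<i$. Its Gram matrix is $I-(J_X^i)^TJ_X^i$. Thus $\|X^{(i)}\|\le1$, and $\widetilde X=X^{(k+1)}$ has orthonormal columns because $J_X^{k+1}=0$. By triangularity, the matrix built from $V_k$ consists of the first $k$ columns of $\widetilde V$.

Take $X=V_k$. The first identity in (4.1) reads $M_UB-BM_X=E_+$, and so

$$W:=J_UB-BJ_X=P_UE_+P_X.$$

The matrices $Z_i=(I_i\otimes A)X^{(i)}-U^{(i)}B$ satisfy

$$Z_1=(UP_UE_++F)P_X,\qquad Z_{i+1}=\begin{pmatrix}Z_1\\ Z_iJ_X-U^{(i)}W\end{pmatrix}.$$

Since $\|Z_1\|+\|W\|\le6\Delta+2\|F\|\le14(k+1)\delta$, the matrix $Z=Z_{k+1}$ has norm at most $14(k+1)^2\delta$.

The second identity in (4.1) gives $ML^T-L^TN=-(E_-,\,0)^T$, the last row of the left side being zero. The same argument, applied to the second relation in (2.2), therefore gives the same bound for $Z'=(I\otimes A)^T\widetilde U-\widetilde VL^T$.

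Finally, $\widetilde U^TZ=Z'^T\widetilde V_k$. It follows that

$$\widetilde A=I\otimes A-Z\widetilde V_k^T-\widetilde UZ'^T(I-\widetilde V_k\widetilde V_k^T)$$

satisfies both exact relations. The two corrections have orthogonal row spaces, so their sum has norm at most $14\sqrt2\,(k+1)^2\delta$. ∎

**5.2. A polynomial bound for the estimates.** Suppose that $K$ iterations have been completed without breakdown. Put $\delta_K=20(K+1)^2\delta$, and let $\Sigma$ be the set of $\sigma\ge0$ within $\delta_K$ of a singular value of $A$. We write $g^C(j)$, $t^C(j)$, and $g^M(j)$ for the vectors at step $j$.

The vectors $g^C(0),\dots,g^C(i)$ are nonzero multiples of $e_1,\dots,e_{i+1}$, and $g^M(i)$ is the shortest vector in their affine hull. This gives the familiar relation $\|g^M(i)\|^{-2}=\sum_{j\le i}\|g^C(j)\|^{-2}$, and hence

$$\min_{j\le i}\|g^C(j)\|\le\sqrt{i+1}\,\|g^M(i)\|. \tag{5.1}$$

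**LEMMA 5.2.** *Let $\pi$ be a polynomial of degree at most $K$ with $\pi(0)=1$ and*

$$|\pi(\sigma^2)|\le\min\{1,\ \epsilon_0^2/\sigma^2\}\qquad(\sigma\in\Sigma). \tag{5.2}$$

*Then $\psi_K\le2\epsilon_0$ for LSMR and LSMB, and $\min_{j\le K}\psi_j\le2\sqrt{K+1}\,\epsilon_0$ for LSQR.*

*Proof.* Apply Lemma 5.1 with $k=K$. The singular values of $\widetilde A$ lie in $\Sigma$, and $\|g^M\|$ is the exact LSMR normal residual norm for $\widetilde A$ and the right-hand side

$$\tilde b=\beta_1\widetilde Ue_1=\widetilde Ut+\widetilde A\widetilde V_ky.$$

Condition (5.2) implies $\sigma|\pi(\sigma^2)|\le\epsilon_0$ and $\sigma^2|\pi(\sigma^2)|\le\epsilon_0^2$. Therefore

$$\|g^M\|\le\|\widetilde A^T\pi(\widetilde A\widetilde A^T)\tilde b\|\le\epsilon_0\|t\|+\epsilon_0^2\|y\|.$$

If $\|t\|\le\epsilon_0\|y\|$, then $\psi_K\le\epsilon_0$ by (3.3). Otherwise $\|g^M\|\le2\epsilon_0\|t\|$, which settles LSMR and LSMB. For LSQR, combine this inequality with (5.1) and $\|t^C(j)\|\ge\|t^C(K)\|$. ∎

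**5.3. Backward stability.**

**THEOREM 5.3.** *Let $K\ge1$ satisfy (2.1), and let $\epsilon\ge500(K+1)^{3/2}\delta$. Run one of the solvers of section 2.1, evaluating each $\psi_k$ within a factor of 2, and stop at the first $k\ge0$ for which the computed estimate is at most $\epsilon$. If this happens at some $k\le K$, then*

$$\mu(\hat x_k)\le7\epsilon.$$

*It does happen at some $k\le K$ under any one of the following conditions:*

1. *$K\ge16\|A\|/\epsilon$ for LSMR and LSMB, or $K\ge(8\|A\|/\epsilon)^{4/3}$ for LSQR.*
2. *$\epsilon\ge500(K+1)^{5/2}\delta$ and $K\ge3\,\mathrm{cond}(A)\log\big(12\sqrt{K+1}\,\|A\|/\epsilon\big)$.*
3. *$\epsilon\ge500(K+1)^{5/2}\delta$ and $K\ge3^{\nu}-1$, where $A$ has at most $\nu$ distinct nonzero singular values.*

*Proof.* At the stopping index we have $\psi_k\le2\epsilon$, while $\psi_j>\epsilon/2$ for $j<k$. If $k\ge1$, Theorem 4.5 gives $\mu(\hat x_k)\le6\epsilon+90k^{3/2}\delta\le7\epsilon$. If $k=0$, the perturbation $G=-u_1u_1^TA$ shows that $\mu(0)\le\|A^Tu_1\|\le\alpha_1+\delta\le7\epsilon$.

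For termination we may assume that $K$ iterations are completed without breakdown. It suffices to find a $j\le K$ with $\psi_j\le\epsilon/2$.

*Condition 1.* Let $a=\|A\|+\delta_K$, let $l$ be the largest odd integer not exceeding $K$, and let $T_l$ be the Chebyshev polynomial of degree $l$. Since $|T_l(x)|\le\min\{1,l|x|\}$ on $[-1,1]$, the polynomial

$$\pi(\sigma^2)=\left(\frac{T_l(\sigma/a)}{l\sigma/a}\right)^2$$

has degree $l-1$ and satisfies (5.2) on all of $[0,a]$ with $\epsilon_0=2a/K$. For LSMR and LSMB, Lemma 5.2 gives $\psi_K\le4\|A\|/K+160(K+1)\delta\le\epsilon/2$.

For LSQR we use the facts that $\deg\pi<K$, $\|B\|\le a$, and $\alpha_1\beta_1e_1=B^TBy^C$. They give

$$\|g^M(K-1)\|\le\|\pi(B^TB)B^TBy^C\|\le\epsilon_0^2\|y^C\|.$$

By (5.1) and (3.3), some $j<K$ satisfies $\psi_j\psi_K\le\sqrt K\epsilon_0^2$. Hence $\min\{\psi_j,\psi_K\}\le2aK^{-3/4}\le\epsilon/2$.

*Condition 2.* Write $\kappa=\mathrm{cond}(A)$ and take $\epsilon_0=\max\{2\delta_K,\ 3\|A\|e^{-K/(3\kappa)}\}$. If $\delta_K\ge\|A\|$, then $\pi=1$ satisfies (5.2). Otherwise $\Sigma\subset[0,2\|A\|]$, and each $\sigma\in\Sigma$ with $\sigma>2\delta_K$ lies in the interval

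$$\left[\,2\|A\|/(3\kappa),\ 2\|A\|\,\right].$$

Let $\pi$ be the Chebyshev polynomial of degree $K$ for the square of this interval, scaled so that $\pi(0)=1$. Then $|\pi(\sigma^2)|\le1$ on $[0,2\|A\|]$, and $|\pi(\sigma^2)|\le2e^{-2K/(3\kappa)}$ on the displayed interval. Thus (5.2) holds. The hypotheses give $2\sqrt{K+1}\,\epsilon_0\le\epsilon/2$, and Lemma 5.2 applies.

*Condition 3.* Let $\sigma_1<\sigma_2<\cdots$ be the distinct singular values of $A$ that exceed $4\delta_K$, and take

$$\pi(\sigma^2)=\prod_i\left(1-\sigma^2/\sigma_i^2\right)^{d_i},\qquad d_i=2\cdot3^{i-1}.$$

The degree is at most $3^\nu-1$. Suppose that $|\sigma-\sigma_i|\le\delta_K$, so that $3\delta_K<\sigma\le\frac54\sigma_i$. Then

$$\left|1-\sigma^2/\sigma_l^2\right|\le\begin{cases}(\sigma/(3\delta_K))^2,&l<i,\\ 3\delta_K/\sigma,&l=i,\\ 1,&l>i.\end{cases}$$

Since $d_i-2\sum_{l<i}d_l=2$, we obtain $|\pi(\sigma^2)|\le(3\delta_K/\sigma)^2$. Every other $\sigma\in\Sigma$ is at most $5\delta_K$, and there all factors have modulus at most 1. Thus (5.2) holds with $\epsilon_0=5\delta_K$. Finally, $2\sqrt{K+1}\,\epsilon_0=200(K+1)^{5/2}\delta\le\epsilon/2$, and Lemma 5.2 applies again. ∎

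With $\epsilon=500(K+1)^{5/2}\delta$, condition 2 holds as soon as $K\ge3\,\mathrm{cond}(A)\log(1/\epsilon_M)$. Condition 3 removes all dependence on the entries of $A$.

**COROLLARY 5.4.** *Let $\nu=\min(m,n)$, and suppose that $100\cdot9^\nu C_0(m+n)\epsilon_M\le1$. Run any of the three solvers as in Theorem 5.3, with $\tau=\infty$ and $\epsilon=500\cdot3^{5\nu/2}\delta$. For every nonzero $A\in\mathbb R^{m\times n}$ and nonzero $b\in\mathbb R^m$, the solver stops after fewer than $3^\nu$ iterations. Its output is an exact solution of $\min_x\|(A+G)x-b\|$ for some $G$ with*

$$\|G\|_F\le3500\cdot3^{5\nu/2}\,C_0(m+n)\,\epsilon_M\|A\|_F.$$

*Proof.* Apply condition 3 with $K=3^\nu-1$. ∎

## 6. Conclusion.

We have shown that LSQR, LSMR, and a rearranged LSMB need no reorthogonalization for their stopping rules to be valid. Under (2.1), and up to the first step at which the estimate reaches the level $O(k^{3/2}\delta)$, the true backward error is at most three times the estimate plus a term of that size. This holds however ill-conditioned the problem is and however much orthogonality has been lost. With a suitable tolerance the rules are also triggered, which makes the solvers backward stable at termination.

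We have not optimized the constants or the powers of $k$, and we make no claim about the backward error of iterates computed after the estimate has reached roundoff level. The constant in Corollary 5.4 is exponential only because our uniform bound on the number of iterations is exponential. Any better bound on that number for a given class of matrices carries over to the backward error through Theorem 4.5.
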